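# Latent Noise Can Help Sufficient Dimension Reduction: Minimax Exponents in a Smooth-Boundary Model for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the central subspace can be estimated from binary labels when the classes meet along a smooth boundary and the predictor distribution is unknown. The label is the sign of $T-g(\mathbf Z)+\sigma\epsilon$. The predictor $(\mathbf Z,T)$ has fixed dimension and a density bounded above and below on a cylinder, $g$ is $s$-Hölder with $s>1$, $\epsilon$ is logistic, and $\sigma\in[0,1]$ is known. For a nondegenerate central subspace of dimension $d\ge2$, the minimax risk is, up to a factor $n^{o(1)}$,

$$\max\Big[(\sigma/n)^{1/2},\ \big\{n^{s+1}\big(\sigma\vee n^{-s/(s+d-1)}\big)^{s-1}\big\}^{-1/(d+1)}\Big].$$

This rate is not monotone in $\sigma$. For every $d\ge2$ and $s>1$, a suitable amount of latent noise makes the central subspace polynomially easier to estimate than it is from noiseless labels. For $d=s=2$ the exponent is $7/9$ without noise, $4/5$ at the best noise level, and $1/2$ at $\sigma=1$. Without noise, every classifier in the model that separates the training data attains the optimal exponent. When $d\le 2s+1$, normal noise also gives a polynomial improvement.

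**Keywords:** central subspace, classification boundary, minimax rate, outer product of gradients, unknown design

## 1. Introduction

Given a response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a matrix $\mathbf B$ with few columns such that

$$Y\perp\mathbf X\mid\mathbf B^\top\mathbf X. \tag{1}$$

The smallest column space satisfying (1) is the central subspace $\mathcal S_{Y|\mathbf X}$, and its dimension is denoted by $d$.

Inverse methods (Li, 1991; Cook and Weisberg, 1991) and their versions for binary responses (Shin et al., 2014, 2017) rely on the linearity condition, a restriction on the law of $\mathbf X$. Forward methods, such as the outer product of gradients (OPG) of Xia et al. (2002), avoid it. Kang and Shin (2022) developed a forward method for classification from the gradients of weighted large-margin classifiers. Their rates deteriorate with $p$. For the logistic loss, their bound on the squared gradient error is at best of order $n^{-1/\{3(p+4)\}}$. Their simulations, in which labels are obtained by thresholding a function of $\mathbf X$ plus a small noise, suggest much greater accuracy.

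This raises the question of how much such labels can reveal about $\mathcal S_{Y|\mathbf X}$ when the law of $\mathbf X$ is unknown. The usual benchmark is $n^{-1/2}$. Dalalyan et al. (2008) attain it up to logarithms for a regression function with Lipschitz gradient when $d\le4$, and Lin et al. (2021) establish parametric minimax rates in the setting of inverse regression. As the noise vanishes, however, the class probability develops a jump and this benchmark no longer applies. The theory of boundary estimation (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995; García and Petersen, 2025) covers jumps. It gives the rate $n^{-s/(s+d-1)}$ for an $s$-smooth boundary in $\mathbb R^d$, but does not give the optimal rate for the directions on which the boundary depends.

In this article we answer the question for the model

$$Y=\operatorname{sign}\{f(\mathbf X)+\sigma\epsilon\},\qquad \mathbf X=(\mathbf Z,T),\qquad f(\mathbf z,t)=t-g(\mathbf z). \tag{2}$$

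Here $g$ has smoothness $s>1$, $\epsilon$ is logistic, $\sigma\in[0,1]$ is known, and $2\le d<p$ are fixed. The density of $\mathbf X$ is only assumed to be bounded above and below on a cylinder. Under a nondegeneracy condition on the OPG matrix, we find the minimax exponent at every noise level. Three conclusions stand out.

First, the exponent for noiseless labels is

$$\gamma_0=1-\frac{d(d-1)}{(d+1)(s+d-1)}, \tag{3}$$

and every separating classifier in the model attains it. It does not depend on $p$, and it exceeds $1/2$ exactly when $(d-1)^2<s(d+1)$.

Second, noiseless labels are never the most informative ones. For every $d\ge2$ and $s>1$, some noise level gives an exponent larger than $\gamma_0$. For $s=2$ and $d=5$, noiseless labels give only $4/9$, whereas noise of fixed size gives $1/2$. The noise in (2) acts before thresholding, so an analyst cannot generate it from noiseless labels.

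Third, not knowing the law of $\mathbf X$ has a polynomial cost for noiseless labels, for every finite $s$ and already for $d=2$.

The closest methods come from variance estimation under random design. Comparing responses at unusually close design points is used by Shen et al. (2020), among others. Correcting such comparisons with neighbors at a larger scale is due to Dobriban et al. (2026) and Aronow and Lopatto (2026). Our lower bound follows the idea of Aronow and Lopatto of randomizing the design together with the unknown function so as to match a fixed number of moments; see also Robins et al. (2009). Eliminating a logistic intercept through discordant pairs is classical (Chamberlain, 1980), and Honoré and Powell (2005) apply it to pairs with nearby covariates. Noise before thresholding is also known to help one-bit signal recovery with non-Gaussian measurements (Dirksen and Mendelson, 2021). In our setting the target is identified without noise, and the gain is an improvement of the exact minimax exponent. To our knowledge, the exponent (3) and its nonmonotone extension to $\sigma>0$ are new.

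Section 2 sets up the model and treats separating classifiers. Section 3 constructs an estimator for all noise levels and states the main theorem. Section 4 considers other noise distributions and known designs, and Section 5 concludes. All proofs are in the Appendix.

## 2. Dimension Reduction from a Classification Boundary

### 2.1 Foundation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{p-1}$ and $\mathcal X=\mathbb B\times[-1,1]$. In (2), $\epsilon$ is independent of $\mathbf X$ and has distribution function $F(a)=\{1+\exp(-a)\}^{-1}$. Fix $2\le d<p$, $s>1$ and $\kappa>1$, and put $m=d-1$. The gradient $\nabla f=(-\nabla g,1)$ depends only on $\mathbf z$, and we define the OPG matrix

$$\mathbf M_g=\int_{\mathbb B}\nabla f\,(\nabla f)^\top d\mathbf z,\qquad \mathcal S_g=\operatorname{span}(\mathbf M_g).$$

We assume the following conditions.

**(C1)** $\mathbf X$ has a density $\rho$ on $\mathcal X$ with $\kappa^{-1}\le\operatorname{vol}(\mathcal X)\rho\le\kappa$.

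**(C2)** $\|g\|_\infty\le1/2$ and $\|g\|_{C^s(\mathbb B)}\le L$.

**(C3)** $\mathbf M_g$ has rank $d$, and its $d$th largest eigenvalue is at least $\lambda$.

The $C^s$ norm controls the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Let $\mathcal G$ be the class of functions satisfying (C2) and (C3). We take $L$ large enough and $\lambda>0$ small enough that $g_0(\mathbf z)=(z_1^2+\cdots+z_m^2)/4$ satisfies the inequalities strictly.

For every $\sigma\ge0$ we have $\mathcal S_{Y|\mathbf X}=\mathcal S_g$. Indeed, $\mathcal X$ is convex, so $f$ depends only on the projection onto $\mathcal S_g$. Conversely, (1) makes the Bayes region $\{f>0\}$ invariant within $\mathcal X$ under translations orthogonal to $\mathbf B$. The normals $\nabla f$ of its boundary therefore lie in $\operatorname{span}(\mathbf B)$.

We write $\operatorname{dist}(\mathcal S,\mathcal S')$ for the Frobenius distance between the orthogonal projections onto two subspaces. The minimax risk for $n$ independent observations is

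$$R_n(\sigma)=\inf_{\widehat{\mathcal S}}\ \sup_{\rho,\,g}\ E\operatorname{dist}(\widehat{\mathcal S},\mathcal S_g),$$

where the supremum is over (C1)–(C3). Estimators may use $\sigma$ and the constants of the model.

### 2.2 Separating Classifiers

When $\sigma=0$, a natural forward method is to fit any boundary in $\mathcal G$ that separates the data and report the span of its OPG matrix.

**Theorem 1** *Assume (C1)–(C3) and $\sigma=0$. With probability at least $1-Cn^{-2}$, every $\hat g\in\mathcal G$ with $y_i\{t_i-\hat g(\mathbf z_i)\}\ge0$ for $i=1,\dots,n$ satisfies*

$$\operatorname{dist}(\mathcal S_{\hat g},\mathcal S_{Y|\mathbf X})\le Cn^{-\gamma_0}\log^{2p}n,$$

*where $C$ depends only on the constants of the model.*

Since $\gamma_0>s/(s+m)$, this is polynomially faster than the rate for the boundary itself. The gain comes from rare pairs of observations that have opposite labels and nearly the same sufficient predictors, but are far apart in $\mathbb R^p$. Such pairs leave very little room to tilt the boundary.

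## 3. Estimation via Discordant Pairs

We now treat all $\sigma\in[0,1]$. Define

$$\delta=n^{-s/(s+m)},\quad \bar\sigma=\sigma\vee\delta,\quad q_n=(n^{s+1}\bar\sigma^{s-1})^{-1/(m+2)},\quad r_n=(\sigma/n)^{1/2}\vee q_n, \tag{4}$$

and the two length scales

$$\ell_0=(n\bar\sigma)^{-1/m},\qquad h=(nr_n)^{-2/m}.$$

Fix a small $\eta>0$. We describe the estimator using $O(\log n)$ independent samples of size $n$. Splitting a single sample into these batches costs only a power of $\log n$.

### 3.1 A List of Candidates

Call a *slab* any set $\{(\mathbf z,t)\in\mathcal X:\mathbf z\in\mathcal E,\ |t-Q(\mathbf z)|\le b\}$, where $\mathcal E$ is an ellipsoid, $b>0$, and $Q$ is a polynomial of degree less than $s$. Using the first sample, call a slab $\mathcal C$ positive if

$$\sum_i y_i1_{\mathcal C}(\mathbf x_i)>\Theta(\mathcal C):=C_0\big[\{n\operatorname{vol}(\mathcal C)\log n\}^{1/2}+\log n\big],$$

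and negative if the sum is less than $-\Theta(\mathcal C)$. Here $C_0$ is a large constant.

For $\tilde g\in\mathcal G$, put $\tilde f=t-\tilde g(\mathbf z)$. We call $\tilde g$ *admissible* if every positive slab contains a point with $\tilde f\ge-n^{-2}$ and every negative slab contains a point with $\tilde f\le n^{-2}$. Take the admissible members of a finite $n^{-2}$-net of $\mathcal G$ in the supremum norm. Keep a maximal subset whose subspaces are $(2n)^{-1}$-separated. The result is a list of at most $n^C$ candidates.

For any $\tilde g\in\mathcal G$, let

$$\mathcal N=\{\mathbf v\in\mathbb R^{p-1}:(\mathbf v,\beta)\perp\mathcal S_{\tilde g}\text{ for some }\beta\}.$$

In this definition $\beta$ necessarily equals $\partial_{\mathbf v}\tilde g$ at every point. Thus $\mathcal N$ has dimension $p-d$, and $\tilde g$ is affine along it. Let $\mathbf P$ be the projection onto $\mathcal N^\perp\subset\mathbb R^{p-1}$, which has dimension $m$.

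Choose orthonormal coordinates adapted to $\mathcal N^\perp\oplus\mathcal N$, and fix a small constant $\nu>0$. Let $\mathcal D$ consist of the ordered pairs $(D_1,D_2)$ of balls of radius $\nu$ inside $\{\|\mathbf z\|\le1-\nu\}$ whose centers lie in $\nu\mathbb Z^{p-1}$ and have the same image under $\mathbf P$. The number of such pairs is bounded.

### 3.2 A Pairwise Formulation

Fix a candidate $\tilde g$ and a pair $(D_1,D_2)\in\mathcal D$. Let $\ell$ be an integer multiple of $h$ between $\ell_0\log^2n$ and $2\ell_0\log^2n$. Partition $\mathcal N^\perp$ into large cubes of side $\ell$, and these into small cubes of side $h$. Two observations are *matched* if $\mathbf z_1\in D_1$, $\mathbf z_2\in D_2$, and $\mathbf P\mathbf z_1,\mathbf P\mathbf z_2$ lie in the same small cube.

Write $F_\sigma(a)=F(a/\sigma)$, $F_0=1_{(0,\infty)}$ and $\tilde f_i=\tilde f(\mathbf x_i)$. For a matched pair define

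$$K=1\{y_1=1,y_2=-1\}F_\sigma(\tilde f_2-\tilde f_1)\widehat\Psi-1\{y_1=-1,y_2=1\}F_\sigma(\tilde f_1-\tilde f_2). \tag{5}$$

Let $U$ be $n^{-2}h^{-m}$ times the sum of $K$ over all matched pairs formed from two independent samples. If $\sigma\le n^\eta\delta$, set $\widehat\Psi=1$.

If $\sigma>n^\eta\delta$, the factor $\widehat\Psi$ corrects for the local slope of $\tilde g-g$ and is computed from a third sample. Put $G=2F-1$ and $J=\lceil8/\eta\rceil$. In each large cube meeting $\mathbf PD_1$, let $\mathbf v\in[0,1]^m$ be the rescaled value of $\mathbf P\mathbf z$, and let $w=\tilde f(\mathbf x)/\sigma$. On $[-1/2,1/2]\times[0,1]^m$ consider the space

$$\mathcal V=\Big\{\sum_{j=0}^JG^{(j)}(w)Q_j(\mathbf v):\ Q_j\text{ a polynomial of degree at most }Js\Big\}.$$

The $Q_j$ are uniquely determined, because $G^{(j)}$ is a polynomial of degree $j+1$ in $G$. Choose $\dim\mathcal V$ interior nodes at which interpolation in $\mathcal V$ is unique. By continuity, there are disjoint boxes around the nodes such that interpolation from one point in each box is uniformly bounded.

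In each box take the first $J$ observations with $\mathbf z\in\mathbb B':=\{\|\mathbf z\|\le1-2/\log n\}$. If some box has too few, set $\widehat\Psi=1$. Otherwise, for $k=1,\dots,J$, interpolate the labels of the $k$th observations, and let $\widehat Q_k$ be the polynomial multiplying $G'$. For a matched pair in this cube, set

$$\hat\xi_k=\widehat Q_k(\mathbf v_1)-\widehat Q_k(\mathbf v_2),\qquad \widehat\Psi=\sum_{j=0}^J\frac{(-1)^j}{j!}\prod_{k=1}^j\hat\xi_k. \tag{6}$$

Finally, compute $U$ on $C\log n$ independent triples of samples and take the median. The score of a candidate is the largest absolute median over $\mathcal D$. The estimator is $\widehat{\mathcal S}=\mathcal S_{\tilde g}$ for a candidate with the smallest score, and is arbitrary if the list is empty.

### 3.3 Asymptotic Analysis

**Theorem 2** *Consider model (2) with logistic noise under (C1)–(C3). For every $\eta>0$ there is $n_0$, depending only on $\eta$ and the constants of the model, such that for all $n\ge n_0$ and all $\sigma\in[0,1]$,*

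$$n^{-\eta}r_n\le R_n(\sigma)\le n^{\eta}r_n .$$

At $\sigma=0$ we have $r_n=n^{-\gamma_0}$, so the exponent in Theorem 1 is optimal. Substituting $\sigma=n^{-a}$ in (4) gives the following.

**Corollary 3** *Under the conditions of Theorem 2, $R_n(n^{-a})=n^{-\gamma(a)+o(1)}$ for every $a\ge0$, where*

$$\gamma(a)=\min\Big\{\frac{1+a}{2},\ \frac{s+1-(s-1)\min(a,a_0)}{m+2}\Big\},\qquad a_0=\frac{s}{s+m}.$$

*We have $\gamma(a)=\gamma_0$ for $a\ge a_0$. If $m\le2s$, the maximum of $\gamma$ is $2s/(2s+m)$, attained at $a=(2s-m)/(2s+m)$. If $m>2s$, it is $(s+1)/(m+2)$, attained at $a=0$. In both cases the maximum is strictly larger than $\gamma_0$.*

Table 1: Minimax exponents for $s=2$.

| $d$ | $\sigma=0$ | best $\sigma\in[0,1]$ | $\sigma=1$ |
|---|---|---|---|
| 2 | 7/9 | 4/5 | 1/2 |
| 3 | 5/8 | 2/3 | 1/2 |
| 4 | 13/25 | 4/7 | 1/2 |
| 5 | 4/9 | 1/2 | 1/2 |
| 6 | 19/49 | 3/7 | 3/7 |

An informal count explains why noise helps. Labels are informative in a band of width about $\sigma$ around the boundary. The band contains about $n^2\sigma^2h^m$ matched pairs, and each measures a tilt with error about $\sigma$. Their combined error, $1/(nh^{m/2})$, does not depend on $\sigma$. Their bias is about $h\ell_0^{s-1}$, where $\ell_0$ is the spacing of the informative observations used to correct the slope. A wider band shortens this spacing and reduces the bias. The gain continues until the parametric error $(\sigma/n)^{1/2}$ takes over.

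## 4. Additional Issues

### 4.1 Other Noise Distributions

The statistic (5) uses a special property of the logistic distribution. The benefit of noise is more general.

**Proposition 4** *Assume (C1)–(C3), and let $\epsilon$ have a known, symmetric, infinitely differentiable distribution function $F$ with $F'(0)>0$. For every $\eta>0$, all large $n$, and all $\sigma\in[n^\eta\delta,1]$,*

$$R_n(\sigma)\le n^\eta\{(\sigma/n)^{1/2}+(n\sigma)^{-s/m}\}.$$

If $m\le2s$, the choice $\sigma=n^{-(2s-m)/(2s+m)}$ gives a risk of at most $n^{-2s/(2s+m)+o(1)}$. This is polynomially smaller than the lower bound for noiseless labels. In particular, normal noise helps whenever $d\le2s+1$.

### 4.2 The Cost of an Unknown Design

**Proposition 5** *Assume (C1)–(C3) and $\sigma=0$. If $\rho$ is known, there is an estimator with risk at most $Cn^{-(2s+m)/(2s+2m)}\log^{p+1}n$.*

This is the familiar rate for linear functionals of a boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017), and we include it for comparison. Its exponent exceeds $\gamma_0$ for all $m\ge1$ and $s>1$. For $d=s=2$ the two exponents are $5/6$ and $7/9$.

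## 5. Concluding Remarks

We have determined the minimax exponent for the central subspace in model (2) at every logistic noise level in $[0,1]$, with no structure imposed on the predictor density beyond upper and lower bounds. Separating classifiers attain the optimal exponent for noiseless labels, but suitably noisy labels carry polynomially more information.

The results have several limits. The dimension $p$ is fixed, the boundary is a graph over known coordinates, and the noise level is known. The estimator of Section 3 searches a very large set and is not intended for practical use. The upper and lower bounds differ by a factor $n^{o(1)}$. For non-logistic noise we give only an upper bound. In view of the special role of the logistic law in binary panel models (Chamberlain, 2010), the full exponent curve for normal noise may be different.

## Appendix A. Technical Proofs

Constants $c,C>0$ depend only on the constants of the model, on $\eta$ and, unless stated otherwise, on $\nu$. All statements hold for large $n$, uniformly in $\sigma$ and over the model. We take $\eta$ small. We repeatedly use

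$$q_n^{m+2}=n^{-2}\ell_0^{m(s-1)},\qquad r_n\ge(\bar\sigma/n)^{1/2}\ge1/n,\qquad h\le\ell_0\le\delta^{1/s},\qquad h\ell_0^{s-1}\le q_n, \tag{7}$$

with equality in the last relation when $r_n=q_n$. For the second relation, note that if $\sigma\le\delta$, then $\ell_0^s=\delta$ and $q_n=\delta\ell_0^{m/(m+2)}\ge\delta\ell_0^{m/2}=(\delta/n)^{1/2}$. The others follow by substitution.

### A.1 Two Preliminary Lemmas

For $g,\tilde g\in\mathcal G$, write $\Delta=\tilde g-g=f-\tilde f$ and $\theta=\operatorname{dist}(\mathcal S_g,\mathcal S_{\tilde g})$. Put $\alpha=\min(1,s-1)$.

**Lemma 6** *Let $\mathcal N,\mathbf P,\mathcal D$ be associated with either $g$ or $\tilde g$, and put $\Delta_1(\mathbf z)=\Delta(\mathbf z)-\Delta(\mathbf P\mathbf z)$. The following hold with constants independent of $\nu$.*

*(i) $|\partial_{\mathbf v}\Delta|\le C\theta\|\mathbf v\|$ for $\mathbf v\in\mathcal N$, $|\Delta_1|\le C\theta$, and $|\Delta_1(\mathbf z)-\Delta_1(\mathbf z')|\le C\theta\|\mathbf z-\mathbf z'\|^\alpha$.*

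*(ii) If $\nu$ is small, some $(D_1,D_2)\in\mathcal D$ satisfies $\Delta_1(\mathbf z_1)-\Delta_1(\mathbf z_2)\ge c\theta$ on $D_1\times D_2$.*

*(iii) $\theta\le C\sup_{\|\mathbf z\|\le1-c}|\Delta(\mathbf z)|$.*

**Proof** Since $\mathcal D$ is closed under interchanging the two balls, it suffices by symmetry to treat $\tilde g$. For $\mathbf a=(\mathbf v,\beta)\perp\mathcal S_{\tilde g}$ we have $|\beta|\le C\|\mathbf v\|$ and

$$\partial_{\mathbf v}\Delta=\beta-\partial_{\mathbf v}g=\mathbf a^\top\nabla f=\mathbf a_g^\top\nabla f,$$

where $\mathbf a_g$ is the projection of $\mathbf a$ onto $\mathcal S_g$. Since $\|\mathbf a_g\|\le\theta\|\mathbf a\|$, both the supremum and the $\alpha$-Hölder constant of $\partial_{\mathbf v}\Delta$ are at most $C\theta\|\mathbf v\|$. Integrating along the segment from $\mathbf P\mathbf z$ to $\mathbf z$ proves (i).

The two subspaces have equal dimension, so some unit vector $\mathbf a\perp\mathcal S_{\tilde g}$ has $\|\mathbf a_g\|\ge c\theta$. By (C3), $\int(\partial_{\mathbf v}\Delta)^2\ge c\theta^2$. After a possible change of sign, Hölder continuity gives $\partial_{\mathbf v}\Delta\ge c\theta$ on a ball of radius $c$ inside $\mathbb B$. Hence there are $\mathbf z_1,\mathbf z_2$ of norm at most $1-c$ with $\mathbf P\mathbf z_1=\mathbf P\mathbf z_2$ and

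$$\Delta(\mathbf z_1)-\Delta(\mathbf z_2)=\Delta_1(\mathbf z_1)-\Delta_1(\mathbf z_2)\ge c\theta.$$

This proves (iii). Rounding the two points to the lattice and using (i) proves (ii). ∎

**Lemma 7** *Put $\tau_n=\delta^{1/3}\bar\sigma^{2/3}\log^{2p}n$. With probability at least $1-n^{-2}$, every $\tilde g\in\mathcal G$ with $\|\Delta\|_\infty\le n^{-2}$ is admissible, and every admissible $\tilde g$ satisfies*

$$\sup_{\mathbb B'}|\Delta|\le\tau_n,\qquad \sup_{\mathbb B'}\|\nabla\Delta\|\le C\tau_n^{1-1/s},\qquad\theta\le C\tau_n. \tag{8}$$

*On this event, some candidate in the list has $\theta\le1/n$.*

**Proof** Slabs form a class of bounded VC dimension. For such a class, with probability at least $1-n^{-2}$, the empirical and true probabilities of every set $\mathcal C$ differ by at most $C[\{P(\mathcal C)\log n/n\}^{1/2}+\log n/n]$ (Boucheron et al., 2005, Theorem 5.1). Apply this to the sets $\mathcal C\times\{1\}$ and $\mathcal C\times\{-1\}$. For large $C_0$, every slab sum is then within $\Theta(\mathcal C)$ of its mean. Since $E(Y\mid\mathbf X)$ has the sign of $f$, the first assertion follows.

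We use the standard interpolation inequality $\|\nabla\Delta\|_\infty\le C\|\Delta\|_\infty^{1-1/s}$. It holds on any ball of radius between $1/2$ and $1$ on which $\|\Delta\|_{C^s}\le2L$. In view of Lemma 6(iii), it remains to prove the first bound in (8).

Suppose it fails. Consider the suprema of $|\Delta|$ over the centered balls of radii $1-j/\log^2n$, $0\le j\le\lceil\log_2n\rceil$. All of them lie in $(\tau_n,1]$, and $\tau_n\ge1/n$. Thus, for two consecutive balls, the inner supremum is some $\tau>\tau_n$ and the outer one is at most $2\tau$. Suppose $\Delta(\mathbf z_0)=\tau$ at a point of the inner ball. The opposite sign is treated symmetrically.

Take $\mathcal N$ associated with the true $g$. Let $\mathcal E$ be the ellipsoid centered at $\mathbf z_0$ with semiaxes $\log^{-2}n$ along $\mathcal N$ and $\tau^{1/s}\log^{-2}n$ along $\mathcal N^\perp$. It lies in the outer ball. There, Lemma 6 bounds the derivatives of $\Delta$ along $\mathcal N$ by $C\tau$, and interpolation bounds all first derivatives by $C\tau^{1-1/s}$. Hence $\Delta\ge3\tau/4$ on $\mathcal E$.

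Since $g(\mathbf z)-g(\mathbf P\mathbf z)$ is linear, Taylor's theorem gives a polynomial $Q$ of degree less than $s$ with $|g-Q|\le\tau/16$ on $\mathcal E$. On the slab

$$\mathcal C=\{\mathbf z\in\mathcal E,\ |t-Q(\mathbf z)-3\tau/8|\le\tau/16\}$$

we have $f\ge\tau/4$ and $\tilde f\le-\tau/4$. In particular, $E(Y\mid\mathbf X)\ge c\min(1,\tau/\sigma)\ge c(\delta/\bar\sigma)^{1/3}$ there. Moreover,

$$n\operatorname{vol}(\mathcal C)\ge c(\tau/\delta)^{1+m/s}\log^{-2(p-1)}n\ge c(\bar\sigma/\delta)^{2/3}\log^2n.$$

The mean of the slab sum therefore exceeds $2\Theta(\mathcal C)$. Thus $\mathcal C$ is positive, and $\tilde g$ is not admissible.

For the last assertion, the net contains an admissible function with $\theta\le Cn^{-2}$, and its subspace is within $(2n)^{-1}$ of that of a listed candidate. ∎

### A.2 Proof of Theorem 1

A separating $\hat g$ is admissible, since every positive or negative slab contains an observation with the corresponding label. Hence (8) holds for $\Delta=\hat g-g$, with $\tau_n=\delta\log^{2p}n$.

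Take $\mathbf P$ and $\mathcal D$ associated with the true $g$, and put $b=q_n\log n$. Fix $(D_1,D_2)\in\mathcal D$. For at least $ch^{-m}$ cubes $\Omega$ of side $h$, each of the sets

$$\{\mathbf z\in D_1,\ \mathbf P\mathbf z\in\Omega,\ 0<f\le b\},\qquad\{\mathbf z\in D_2,\ \mathbf P\mathbf z\in\Omega,\ -b\le f<0\}$$

has probability at least $ch^mb$. Also $nh^mb=\log n/(nq_n)\le1$. In a sample of Poisson$(n/2)$ size, both sets are occupied with probability at least $c(nh^mb)^2$, independently over cubes. The probability that this happens in no cube is at most $\exp(-cn^2h^mb^2)=\exp(-c\log^2n)$. The Poisson size exceeds $n$ with exponentially small probability. Thus, with the required probability, the sample contains such a pair of observations for every member of $\mathcal D$.

Use the member given by Lemma 6(ii). Separation implies $\Delta(\mathbf z_1)\le b$ and $\Delta(\mathbf z_2)\ge-b$. Therefore, by (7) and (8),

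$$c\theta\le\Delta_1(\mathbf z_1)-\Delta_1(\mathbf z_2)\le2b+Ch\tau_n^{1-1/s}\le Cq_n\log^{2p}n.$$

Since $q_n=n^{-\gamma_0}$, the theorem follows. ∎

### A.3 Proof of the Upper Bound in Theorem 2

Put $e_n=n^{s\eta}r_n$.

**Lemma 8** *There are constants $C_1,C_2$ such that the following holds for every fixed $\tilde g\in\mathcal G$ satisfying (8). If $\theta\le e_n$, then for each pair in $\mathcal D$, $|U|\le C_1e_n(e_n+\sigma)$ with probability at least $3/4$. If $\theta\ge C_2e_n$, then for the pair in Lemma 6(ii), $U>C_1e_n(e_n+\sigma)$ with probability at least $3/4$.*

**Proof** For a matched pair write $f_i=f(\mathbf x_i)$ and

$$\zeta=\Delta(\mathbf z_1)-\Delta(\mathbf z_2)=\zeta_0+\zeta_1,\qquad\zeta_0=\Delta(\mathbf P\mathbf z_1)-\Delta(\mathbf P\mathbf z_2).$$

Lemma 6 gives $|\zeta_1|\le C\theta$, and $\zeta_1\ge c\theta$ for the distinguished pair of balls. The set of matched $(\mathbf z_1,\mathbf z_2)$ has volume of order $h^m$. Given the two predictors and the third sample, $K$ has mean $A_+\widehat\Psi-A_-$, where

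$$A_+=F_\sigma(f_1)F_\sigma(-f_2)F_\sigma(\zeta-f_1+f_2),\qquad A_-=F_\sigma(-f_1)F_\sigma(f_2)F_\sigma(f_1-f_2-\zeta).$$

For $\sigma>0$, the identity $F(a)=\exp(a)F(-a)$ gives

$$A_+=\exp(\zeta/\sigma)A_-. \tag{9}$$

For $\sigma=0$, $A_-=0$ when $\zeta\ge0$ and $A_+=0$ when $\zeta\le0$.

The numbers $-f_1$, $f_2$ and $f_1-f_2$ sum to zero, so the largest is at least $(|f_1|+|f_2|)/4$. The same is true of their negatives. Since $F(a)\le\min\{1,\exp(a)\}$,

$$A_\pm\le C\exp\{-c(|f_1|+|f_2|)/(|\zeta|+\sigma)\}. \tag{10}$$

If $\zeta\ge0$, we also have $A_+\ge c$ when $f_1$ and $-f_2$ lie in $(0,(\zeta+\sigma)/4)$. These values are attained in $\mathcal X$, since $|g|\le1/2$ and $|\zeta|\le2\tau_n\le1$.

*The mean when $\sigma\le n^\eta\delta$.* Here $\tau_n\le n^\eta\delta$ and $\delta^{1/s}\le n^{\eta/m}\ell_0$. Hence (7) and (8) give $|\zeta_0|\le Ch\tau_n^{1-1/s}\le Ce_n$. By (9), $A_+-A_-$ has the sign of $\zeta$, and its size is of order $\max(A_+,A_-)|\zeta|/(|\zeta|+\sigma)$. The integral of $|A_+-A_-|$ over $(t_1,t_2)$ is thus at most $C|\zeta|(|\zeta|+\sigma)$, and at least $c\zeta(\zeta+\sigma)$ if $\zeta\ge0$. By (C1),

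$$|EU|\le Ce_n(e_n+\sigma)\ \text{ if }\theta\le e_n,\qquad EU\ge c\theta(\theta+\sigma)\ \text{ if }\theta\ge Ce_n, \tag{11}$$

where the second bound is for the distinguished pair.

*The mean when $\sigma>n^\eta\delta$.* Now $\tau_n+\ell^s+\theta=o(n^{-\eta/4}\sigma)$. There are at most $Cn$ interpolation boxes, each of probability at least $c\sigma\ell^m\ge c\log^2n/n$. With probability $1-o(1)$ all contain $J$ observations. We condition on predictors of the third sample for which this holds.

In a large cube, let $R(\mathbf v)$ be the Taylor polynomial of degree less than $s$ of the restriction of $\Delta/\sigma$ to $\mathcal N^\perp$. The remainder and its gradient in $\mathbf v$ are $O(\ell^s/\sigma)$, and $|R|\le n^{-\eta/4}$. At the selected observations,

$$E(Y\mid\mathbf X)=G\{w+\Delta(\mathbf z)/\sigma\}=\sum_{j=0}^J\frac{G^{(j)}(w)R(\mathbf v)^j}{j!}+O\Big(\frac{\ell^s+\theta}{\sigma}+n^{-2}\Big).$$

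The sum belongs to $\mathcal V$, so the coefficients of $E\widehat Q_k-R$ obey the same error bound. Since $\|\mathbf v_1-\mathbf v_2\|\le Ch/\ell$,

$$E\hat\xi_k=\zeta_0/\sigma+O(\beta_n),\qquad\beta_n=\frac h\ell\cdot\frac{\ell^s+\theta}{\sigma}+n^{-2}.$$

The $\hat\xi_k$ are independent and bounded, and $|\zeta_0|/\sigma\le n^{-\eta/4}$. Hence $E\widehat\Psi=\exp(-\zeta_0/\sigma)+O(\beta_n)$. By (9),

$$A_+E\widehat\Psi-A_-=A_-\{\exp(\zeta_1/\sigma)-1+O(\beta_n)\}.$$

Because $|\zeta|\le\sigma$, the integral of $A_-$ over $(t_1,t_2)$ is of order $\sigma^2$. Also $\sigma\beta_n\le Ce_n+\theta/\log^2n$ by (7), and $\theta\le\sigma$. Thus (11) holds again.

*The variance.* Put $b=\theta+e_n+\sigma$, so that $|\zeta|+\sigma\le Cb$ in both cases. First condition on the whole third sample, and set $K=0$ for unmatched pairs. Since $|\widehat\Psi|\le C$, (10) gives $EK^2\le Ch^mb^2$.

To bound the mean of $K$ given the first observation, consider

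$$\int F_\sigma(-f_2)F_\sigma(\zeta-f_1+f_2)\,df_2 .$$

This is at most $C(b+|f_1|)$ for $f_1\le0$ and at most $Cb\exp(-cf_1/b)$ for $f_1\ge0$. For $f_1\le0$, the label $y_1=1$ has probability at most $\exp(f_1/b)$. The case $y_1=-1$ is symmetric. The mean of $K$ given the first observation therefore has second moment at most $Ch^{2m}b^3$, and the same holds for the second observation. The variance formula for a two-sample U-statistic now gives

$$\operatorname{Var}(U\mid\text{third sample})\le C\Big(\frac{b^2}{n^2h^m}+\frac{b^3}{n}\Big)=Cb^2\Big(r_n^2+\frac bn\Big)\le Cb^2e_n(\theta+e_n).$$

When $\widehat\Psi$ is random, $E(U\mid\text{third sample})$ is a sum over $O(\ell^{-m})$ large cubes of independent terms of size $O(\ell^m\sigma^2)$. Its variance is at most $C\ell^m\sigma^4\le C\sigma^2(\sigma/n)\log^{2m}n\le Cb^2e_n^2$.

In both cases, then, the standard deviation of $U$ is at most $Cb\{e_n(\theta+e_n)\}^{1/2}$. Chebyshev's inequality and (11) prove the lemma, on choosing first $C_1$ and then $C_2$ large. ∎

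Condition on the event of Lemma 7. Taking medians over $C\log n$ repetitions makes the conclusions of Lemma 8 hold simultaneously for all candidates and all pairs of balls, with probability at least $1-n^{-2}$. A candidate with $\theta\le1/n$ then has a smaller score than every candidate with $\theta\ge C_2e_n$. The risk is therefore at most $Ce_n$.

Dividing the sample size by $C\log n$ increases $r_n$ by at most a power of $\log n$. Since $\eta$ is arbitrary, the upper bound follows. ∎

### A.4 Proof of the Lower Bound in Theorem 2

Write $\mathbf u=(z_1,\dots,z_m)$. We compare boundaries that are functions of $\mathbf u$ with boundaries that are functions of $\mathbf u$ plus $\theta z_d$. Their central subspaces are

$$\mathcal S^0=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m,\mathbf e_p),\qquad\mathcal S^1=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m,\mathbf e_p-\theta\mathbf e_d).$$

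These are at distance at least $\theta$ when $0<\theta\le1$.

Suppose first that $r_n=(\sigma/n)^{1/2}$. The Kullback–Leibler divergence between Bernoulli laws with means $F(a)$ and $F(a+x)$ is $\int_0^x(x-y)F'(a+y)\,dy$, whose integral over $a$ is $x^2/2$. Under the uniform design, the samples generated by $g_0$ and $g_0+\theta z_d$ thus have divergence at most $Cn\theta^2/\sigma$. The two-point bound gives $R_n(\sigma)\ge cr_n$.

From now on let $r_n=q_n$, so that $q_n\le\ell_0^s$ by (7). In this subsection set

$$\ell=n^{-\eta}\ell_0,\quad\omega=\ell^s/\log^3n,\quad\theta=n^{-(s+5)\eta}q_n,\quad\vartheta=\theta/\omega,\quad\mu=n^{3\eta}\vartheta,\quad W=\bar\sigma\log^2n.$$

Then

$$n^{-C}\le\mu\le n^{(s+4)\eta}\theta/\ell_0^s\le n^{-\eta},\qquad\sigma\vee\omega\ge n^{-(s+1)\eta}\bar\sigma. \tag{12}$$

Fix an integer $k_0\ge3/(m\eta)$. Fix $c_\kappa\in(0,1/2]$ with $\{(1+c_\kappa)/(1-c_\kappa)\}^{2^m}\le\kappa$.

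**Step 1: local priors.** Let $\Xi=[-1,1]^m\times[-1,1]$, with points $\xi=(\mathbf v,\zeta)$. Let $\mathcal R$ be the set of Borel functions $\varrho:\Xi\to[1-c_\kappa,1+c_\kappa]$. We identify a polynomial $Q(\mathbf v)$ of degree at most $k_0$ with its coefficient vector, and write $\varphi$ for the standard normal density on this space. The next lemma couples a polynomial with a design perturbation, so that at the observed points the polynomial imitates the tilt $\vartheta\zeta$.

**Lemma 9** *There are a countably supported probability measure $\Lambda$ on $\mathcal R$, a probability measure $\Pi^0$ on pairs $(Q,\varrho)$ with $\|Q\|\le\log n$, and polynomials $I_k=I_k(\xi_1,\dots,\xi_k)$ for $0\le k\le k_0$, with the following properties.*

*(i) $I_k(\mathbf v_i)=w_i\zeta_i$ for some $w_i\in[0,1]$. All $w_i$ equal $1$ unless $(\mathbf v_1,\dots,\mathbf v_k)$ lies in an exceptional set of volume at most $C\mu^m\log^{k_0}n$.*

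*(ii) Put $m_k=\int\prod_{i\le k}\varrho(\xi_i)\,d\Lambda$. For all $\xi_1,\dots,\xi_k$ and every measurable $H$ with $|H|\le1$,*

$$\Big|\int H(Q)\prod_{i\le k}\varrho(\xi_i)\,d\Pi^0-m_k\int H(Q+\vartheta I_k)\varphi(Q)\,dQ\Big|\le n^{-3}.$$

**Proof** For a function $\Phi$ on $\Xi^k$, let $\|\Phi\|_*$ be the infimum of $\sum_r|c_r|$ over countable expansions $\Phi=\sum_rc_r\prod_ib_{ri}(\xi_i)$ with Borel functions $|b_{ri}|\le1$. This norm is submultiplicative and dominates the supremum norm.

*Prescribing moments.* Let $\Phi_1,\dots,\Phi_{k_0}$ be symmetric functions of $1,\dots,k_0$ points. We claim that there is a countably supported signed measure on $\mathcal R$, of total mass zero and total variation at most $C\max_k\|\Phi_k\|_*$, under which $\prod_{i\le k}\varrho(\xi_i)$ integrates to $\Phi_k$ for every $k$.

By polarization, $\Phi_k=\sum_rc_r\prod_ib_r(\xi_i)$ with $|b_r|\le1$ and $\sum_r|c_r|\le C\|\Phi_k\|_*$. For one such function $b$, consider $\varrho=x+yb$ with $|x-1|,|y|\le c_\kappa/2$. The product $\prod_{i\le j}\varrho(\xi_i)$ is a homogeneous polynomial of degree $j$ in $(x,y)$. Its coefficient of $x^0y^k$ is $\prod_ib(\xi_i)$ if $j=k$ and zero otherwise. A fixed finite combination of evaluations in the allowed square extracts this coefficient from every polynomial of degree at most $k_0$. Summing over $r$ and $k$ proves the claim.

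*Interpolation.* Choose a smooth $\chi\ge0$, supported in an annulus, with $\sum_{l\ge0}\chi(2^l\mathbf y)=1$ for $0<\|\mathbf y\|\le2\sqrt m$. Put $I_0=0$ and

$$I_k(\mathbf v)=\sum_{i=1}^k\zeta_i\sum_{(l_j)}\ \prod_{j\ne i}\chi\{2^{l_j}(\mathbf v_i-\mathbf v_j)\}\frac{(\mathbf v-\mathbf v_j)^\top(\mathbf v_i-\mathbf v_j)}{\|\mathbf v_i-\mathbf v_j\|^2}.$$

The inner sum is over nonnegative integers $(l_j)_{j\ne i}$ with $\prod_j2^{l_j}\le1/\mu$. At $\mathbf v=\mathbf v_i$ only the $i$th term survives. It equals $w_i\zeta_i$ with $w_i\in[0,1]$, and $w_i=1$ unless $\prod_{j\ne i}\|\mathbf v_i-\mathbf v_j\|\le C\mu$. For uniform points and given $\mathbf v_i$, the variables $\|\mathbf v_i-\mathbf v_j\|^m$ are independent and have bounded densities. This proves (i).

The function $\chi(2^l\mathbf y)\mathbf y/\|\mathbf y\|^2$ is $2^l$ times a fixed smooth compactly supported function evaluated at $2^l\mathbf y$. Its Fourier coefficients on a fixed large cube therefore have absolute sum at most $C2^l$. Each Fourier mode in $\mathbf v_i-\mathbf v_j$ splits into products of bounded functions of $\mathbf v_i$ and $\mathbf v_j$. Hence each coefficient of $\vartheta I_k$ is a symmetric function with

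$$\|\cdot\|_*\le C\vartheta\mu^{-1}\log^{k_0}n=Cn^{-3\eta}\log^{k_0}n. \tag{13}$$

*Positivity.* Let $J=\lceil8/\eta\rceil$. For each multi-index $\beta$ with $1\le|\beta|\le J$ and each $\varrho\in\mathcal R$, the claim gives a signed measure $\mathcal T_\beta(\varrho,\cdot)$ with moments $(\vartheta I_k)^\beta\prod_{i\le k}\varrho(\xi_i)$. By (13), the positive kernel $\mathcal T=\sum_\beta|\mathcal T_\beta|$ has mass at most $n^{-2\eta}$ at every $\varrho$. Let $\Lambda_0$ be the point mass at $\varrho\equiv1$, and let $\Lambda$ be the normalization of $\sum_{j\ge0}n^{\eta j}\Lambda_0\mathcal T^j$. Then

$$\sum_\beta|\Lambda\mathcal T_\beta|\le\Lambda\mathcal T\le n^{-\eta}\Lambda.$$

Consider the signed measure of total mass one

$$\varphi\otimes\Lambda+\sum_{1\le|\beta|\le J}\frac{(-1)^{|\beta|}}{\beta!}\,\partial^\beta\varphi\otimes\Lambda\mathcal T_\beta .$$

Weighting it by $\prod_{i\le k}\varrho(\xi_i)$ and integrating out $\varrho$ gives $m_k$ times the Taylor polynomial of $\varphi(Q-\vartheta I_k)$. By (13), the remainder has $L_1$ norm $o(n^{-3})$.

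On $\{\|Q\|\le\log n\}$ we have $|\partial^\beta\varphi|\le C\varphi\log^Jn$, so the signed measure is nonnegative there. Its variation outside this set is $o(n^{-3})$. Its normalized restriction $\Pi^0$ satisfies (ii). ∎

Put $\Pi^1=\varphi\otimes\Lambda$.

**Step 2: global priors.** Let $\psi$ be smooth, positive on $(-1,1)^m$ and zero elsewhere, with $\sum_{\mathbf j\in\mathbb Z^m}\psi(\cdot-\mathbf j)=1$. Put $\mathbf v_{\mathbf j}=\mathbf u/\ell-\mathbf j$ and

$$\mathcal X_{\mathbf j}=\{\mathbf x\in\mathcal X:\mathbf v_{\mathbf j}\in(-1,1)^m,\ |t-g_0(\mathbf z)|\le W\}.$$

There are at most $C\ell^{-m}\le n^2$ nonempty regions. Color them by $\mathbf j$ modulo 2. Regions of the same color are disjoint.

Assign a bit $\iota\in\{0,1\}$ to each color, and let $\iota_{\mathbf j}$ be the bit of the color of $\mathbf j$. Independently for each region, draw $(Q_{\mathbf j},\varrho_{\mathbf j})$ from $\Pi^{\iota_{\mathbf j}}$ and an independent standard logistic variable $a_{\mathbf j}$. Define

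$$g(\mathbf z)=g_0(\mathbf z)+\omega\sum_{\mathbf j}\psi(\mathbf v_{\mathbf j})\{a_{\mathbf j}+Q_{\mathbf j}(\mathbf v_{\mathbf j})+\iota_{\mathbf j}\vartheta z_d\},\qquad\rho(\mathbf x)\propto\prod_{\mathbf j:\,\mathbf x\in\mathcal X_{\mathbf j}}\varrho_{\mathbf j}(\mathbf v_{\mathbf j},z_d). \tag{14}$$

The density satisfies (C1). With probability $1-o(1)$, all $|a_{\mathbf j}|$ and $\|Q_{\mathbf j}\|$ are at most $\log^2n$. On that event $\|g-g_0\|_{C^s}=o(1)$ and $\|g-g_0\|_\infty\le\bar\sigma$. If all bits equal $\iota$, then $g$ is a function of $\mathbf u$ plus $\iota\theta z_d$. Hence $g\in\mathcal G$ and $\mathcal S_g=\mathcal S^\iota$.

We pass to a more informative experiment based on rejection sampling. Draw $2\cdot4^{2^m}n$ uniform points in $\mathcal X$. For each point toss one coin per color. Its success probability is $\varrho_{\mathbf j}(\mathbf v_{\mathbf j},z_d)/2$ if the point lies in a region $\mathcal X_{\mathbf j}$ of that color, and $1/2$ otherwise. Accept a point if all its coins succeed. Reveal all points, all coins and the labels of the accepted points.

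Given the parameters, the accepted points are an independent sample from $\rho$, and there are at least $n$ of them with probability $1-o(1)$. Replace each label outside the band $|t-g_0|\le W$ by $\operatorname{sign}(t-g_0)$. By the logistic tail bound, this changes the data with probability $o(1)$.

We shall show that changing the bit of one color changes the law of these data by $o(1)$ in total variation. Condition on the points and on the parameters and coins of all other colors. The outcomes in the regions of the chosen color are then independent. The remaining data are independent of them, with a law that does not depend on the bit. Since $nW\ell^m=n^{-m\eta}\log^2n$, the probability that some region contains more than $k_0$ points is at most $n^2(CnW\ell^m)^{k_0+1}=o(1)$.

**Step 3: one region.** Consider a region with $k\le k_0$ points, having local coordinates $\xi_i=(\mathbf v_i,\zeta_i)$, where $\zeta_i$ is the $d$th predictor. Fix $S_0\subset\{1,\dots,k\}$. For $\mathbf b\in\mathbb R^{S_0}$, let $p_{\mathbf b}$ be the law of the labels in $S_0$ when, at the $i$th point, the expression in braces in (14) for this region equals $a_{\mathbf j}+b_i$. The variable $a_{\mathbf j}$ and the noise are integrated out. Write $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

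**Lemma 10** *Fix the $\mathbf z_i$ and vectors $\mathbf b,\mathbf b'$ with $\|\mathbf b-\mathbf b'\|_\infty\le\vartheta$. The average of $\mathsf H^2(p_{\mathbf b},p_{\mathbf b'})$ over independent $t_i$, uniform on $|t_i-g_0(\mathbf z_i)|\le W$, is at most $C\theta^2\log n/(\sigma\vee\omega)^2$.*

**Proof** Suppose $\sigma\ge\omega$. Since $\log F$ is 1-Lipschitz, $|\log(p_{\mathbf b}/p_{\mathbf b'})|\le k_0\theta/\sigma$, and the bound follows.

Suppose $\sigma<\omega$. By convexity of $\mathsf H^2$ we may condition on the noise. The $i$th label is positive exactly when $a_{\mathbf j}$ is below the threshold

$$\frac{t_i-\bar g(\mathbf z_i)+\sigma\epsilon_i}{\omega\psi(\mathbf v_i)}-b_i,$$

where $\bar g$ is (14) without the term of this region. Let $\Gamma$ be the smallest gap between thresholds, truncated at 1.

If $\Gamma\ge4\vartheta$, replacing $\mathbf b$ by $\mathbf b'$ preserves the order of the thresholds. Each possible label vector then corresponds to an interval for $a_{\mathbf j}$ whose endpoints move by at most $\vartheta$. Let $M$ be the largest value of $F'$ at its finite endpoints. As $\log F'$ is 1-Lipschitz, the interval has probability at least $c\Gamma M$, and this probability changes by at most $C\vartheta M$. Thus $\mathsf H^2\le C\vartheta^2/\Gamma$.

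If $\Gamma<4\vartheta$, we use the total variation bound $\mathsf H^2\le C\vartheta$. In either case, $\mathsf H^2\le C\vartheta^2/(\Gamma\vee\vartheta)$.

Under the averaging, the thresholds are independent and have densities at most $\omega/(2W)\le1$. Hence $P(\Gamma\le x)\le Cx$ for $x<1$, and the average is at most $C\vartheta^2\log n$. ∎

The outcome in the region consists of the set $S_0$ of successful coins and the labels $\mathbf y$ of its members. We reveal these labels even if another color rejects the point. The outcome has probability

$$P^\iota(S_0,\mathbf y)=\int\prod_{i\in S_0}\frac{\varrho(\xi_i)}2\prod_{i\notin S_0}\Big\{1-\frac{\varrho(\xi_i)}2\Big\}\,p_{(Q(\mathbf v_i)+\iota\vartheta\zeta_i)_i}(\mathbf y)\,d\Pi^\iota .$$

For $S\supset S_0$, let $w_i^S$ be the weights of Lemma 9 for the points in $S$, and put

$$p^*=\int p_{(Q(\mathbf v_i)+\vartheta\zeta_i)_i}\,\varphi(Q)\,dQ,\qquad p^S=\int p_{(Q(\mathbf v_i)+\vartheta w_i^S\zeta_i)_i}\,\varphi(Q)\,dQ.$$

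Expand the second product in $P^\iota$ and apply Lemma 9(ii) to each term. This gives, at every $(S_0,\mathbf y)$,

$$|P^0-P^1|\le C\sum_{S\supset S_0}|p^S-p^*|+Cn^{-3},\qquad P^1\ge4^{-k_0}p^*.$$

For $x,y\ge0$, the quantity $(\sqrt x-\sqrt y)^2$ lies between $1/6$ and $1$ times $\min\{|x-y|,(x-y)^2/y\}$. It follows that

$$\mathsf H^2(P^0,P^1)\le C\sum_{S_0\subset S}\mathsf H^2(p^S,p^*)+Cn^{-3}. \tag{15}$$

A summand vanishes unless $(\mathbf v_i)_{i\in S}$ lies in the exceptional set of Lemma 9(i). Neither that set nor the weights depend on the $t_i$. By convexity, Lemma 10 therefore bounds the average over the $t_i$ of each nonzero summand.

**Step 4: summation.** Sum (15) over the regions with at most $k_0$ points, and take the expectation over the points. The result is at most

$$C\ell^{-m}\sum_{k=1}^{k_0}(CnW\ell^m)^k\,\mu^m\,\frac{\theta^2\log^{k_0+1}n}{(\sigma\vee\omega)^2}+o(1)\le n^{\eta}\,\frac{n\bar\sigma\mu^m\theta^2}{(\sigma\vee\omega)^2}+o(1).$$

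By (7), $nq_n^{m+2}=\bar\sigma\ell_0^{sm}$. Using (12), the main term is at most

$$n^{\{1+m(s+4)+2(s+1)\}\eta}\,(\theta/q_n)^{m+2}=n^{-(m+7)\eta}.$$

Squared Hellinger distance is subadditive over independent coordinates, and total variation is at most Hellinger distance. Changing one bit therefore changes the law of the data by $o(1)$.

Changing the $2^m$ bits in turn shows that the all-zero and all-one experiments are at total variation distance $o(1)$. Given any estimator, apply it to the first $n$ accepted observations and select the nearer of $\mathcal S^0$ and $\mathcal S^1$. The two error probabilities sum to at least $1-o(1)$, and an error entails a loss of at least $\theta/2$. Hence $R_n(\sigma)\ge\theta/5=n^{-(s+5)\eta}q_n/5$. Since $\eta$ is arbitrary, the proof is complete. ∎

### A.5 Proof of Corollary 3

The formula for $\gamma(a)$ follows from (4). Its first term is increasing. Its second term is strictly decreasing on $[0,a_0]$, because $s>1$, and equals $\gamma_0$ afterwards. The two linear expressions meet at $(2s-m)/(2s+m)$, which is less than $a_0$. Over $a\ge0$, the maximum is thus attained at the positive part of this number, and it exceeds $\gamma_0$. ∎

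### A.6 Proof of Proposition 4

Lemma 7 uses only that $G=2F-1$ has the sign of its argument and satisfies $|G(a)|\ge c\min(1,|a|)$. We may therefore use the same candidates and large cubes as in Section 3.

Choose $w_0\le1/2$ with $G'\ge c$ on $[-2w_0,2w_0]$. Define $\mathcal V$ and its interpolation boxes on $|w|\le w_0$. Uniqueness of the individual $Q_j$ is not needed here. The bound on the interpolation operator does not depend on $\nu$.

Fix a candidate and $(D_1,D_2)\in\mathcal D$. Use the large cubes lying within $\nu/2$ of the common projected center. In each cube, take one observation with $\mathbf z\in D_2$ from each box, and let $\widehat H\in\mathcal V$ interpolate their labels. From an independent sample, take one observation in the same cube with $\mathbf z\in D_1$ and $|w|\le w_0$. All these observations exist except with probability $\exp(-c\log^2n)$, and we condition on their predictors. Let $U$ be the average over cubes of $\sigma\{y-\widehat H(w,\mathbf v)\}$, evaluated at the last observation.

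Let $\mathbf z_2$ be the center of $D_2$, and let $R$ be as in the proof of Lemma 8. On $D_2$, Lemma 6(i) gives

$$\Delta(\mathbf z)/\sigma=R(\mathbf v)+\Delta_1(\mathbf z_2)/\sigma+O\{(\ell^s+\theta\nu^\alpha)/\sigma\}.$$

The Taylor expansion in that proof then yields

$$E\widehat H(w,\mathbf v)=G\{w+R(\mathbf v)+\Delta_1(\mathbf z_2)/\sigma\}+O\{(\ell^s+\theta\nu^\alpha)/\sigma+n^{-2}\},$$

with a constant independent of $\nu$. Hence $|EU|\le C(\theta+\ell^s+n^{-2})$ for every pair. For the pair in Lemma 6(ii), $EU\ge c\theta-C(\ell^s+n^{-2})$ once $\nu$ is small.

The $\ge c\ell^{-m}$ summands are independent and $O(\sigma)$. By Hoeffding's inequality, $|U-EU|\le\sigma\ell^{m/2}\log n$ for all candidates and pairs, except with probability $O(n^{-2})$. The candidate minimizing $\max_{\mathcal D}|U|$ therefore has

$$\theta\le C(\ell^s+\sigma\ell^{m/2}\log n+1/n).$$

Since $\ell\le2(n\sigma)^{-1/m}\log^2n$, the result follows. ∎

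### A.7 Proof of Proposition 5

Form the candidate list from one half of the data. On the other half, let $U$ be the average of

$$\{y_i-\operatorname{sign}\tilde f(\mathbf x_i)\}\{1_{D_1}(\mathbf z_i)-1_{D_2}(\mathbf z_i)\}/\rho(\mathbf x_i).$$

Since $D_2$ is a translate of $D_1$ along $\mathcal N$,

$$EU=2\int_{D_1}\Delta-2\int_{D_2}\Delta=2\int_{D_1}\Delta_1-2\int_{D_2}\Delta_1.$$

By Lemma 6, $\max_{\mathcal D}|EU|$ is of order $\theta$. The summands are bounded, and by (8) they are nonzero with probability at most $C\tau_n$. Bernstein's inequality gives $|U-EU|\le C(\tau_n\log n/n)^{1/2}$ for all candidates and pairs, except with probability $O(n^{-2})$. Minimizing $\max_{\mathcal D}|U|$ gives a risk of at most $C(\delta/n)^{1/2}\log^{p+1}n$, as claimed. ∎

## References

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

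S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

G. Chamberlain. Analysis of covariance with qualitative data. *Review of Economic Studies*, 47(1):225–238, 1980.

G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 78(1):159–168, 2010.

R. D. Cook and S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86(414):328–332, 1991.

A. Dalalyan, A. Juditsky, and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9:1647–1678, 2008.

S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, 23(9):2913–2947, 2021.

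E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

J. García and P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.

B. E. Honoré and J. L. Powell. Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*, pages 520–553. Cambridge University Press, 2005.

J. Kang and S. J. Shin. A forward approach for sufficient dimension reduction in binary classification. *Journal of Machine Learning Research*, 23:1–31, 2022.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327, 1991.

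Q. Lin, X. Li, D. Huang, and J. S. Liu. On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics*, 49(1):1–20, 2021.

E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *The Annals of Statistics*, 23(2):502–524, 1995.

M. Reiß and L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23(2):1022–1055, 2017.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48(6):3589–3618, 2020.

S. J. Shin, Y. Wu, H. H. Zhang, and Y. Liu. Probability-enhanced sufficient dimension reduction for binary classification. *Biometrics*, 70(3):546–555, 2014.

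S. J. Shin, Y. Wu, H. H. Zhang, and Y. Liu. Principal weighted support vector machines for sufficient dimension reduction in binary classification. *Biometrika*, 104(1):67–81, 2017.

Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64(3):363–410, 2002.
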